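# The Worst-Case Duality Gap in Planar Pose Graph Optimization: Loops, Cliques, and Unbounded Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In planar *pose graph optimization* (PGO), the value $d^\star$ of the Lagrangian dual is a lower bound on the optimal cost $f^\star$. The two agree when the noise is small, but they may differ even on a single loop. We ask how large $f^\star/d^\star$ can be on a given graph, when the measurements and the edge directions are arbitrary.

Our first contribution is a bound by an absolute constant on every *cactus*, that is, whenever no two loops share an edge. The constant does not depend on the number of poses, the noise, the weights, or the size of the map. The proof rests on a flattening theorem for closed curves on the complex sphere. The second contribution is a complete classification. For the unweighted cost, the ratio is bounded if and only if every block of the graph is a cycle or a clique. With arbitrary weights, it is bounded only on cacti. The third contribution is an explicit family of instances, covering all the unbounded cases, in which $d^\star$ is arbitrarily small and $f^\star$ is arbitrarily large. Four poses suffice.

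## 1 Introduction

Pose graph optimization looks for the positions and orientations that best fit a set of relative measurements. Calafiore, Carlone and Dellaert [1] wrote the planar problem in complex variables and studied its Lagrangian dual, a semidefinite program (SDP). They proved that the duality gap vanishes when the penalized pose graph matrix has a simple zero eigenvalue.

Two experiments at the end of [1] motivate this paper. The first is a loop of five poses on which the eigenvalue condition fails. The second shows that the condition returns when all translation measurements are scaled down. What happens if one scales them *up*? An orientation error is multiplied by the length of a translation, so one expects any rounding of the SDP solution to lose a factor that grows with the map. We show that on a loop this does not happen, and we determine exactly the graphs on which it does.

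**Related work in robotics.** Strong duality on trees and on balanced graphs is proved in [1]. Rosen et al. [2], Fan et al. [3] and Tian et al. [4] prove that SDP relaxations of PGO are exact below a noise threshold that depends on the instance. Ding et al. [5] give an explicit a priori threshold for the planar problem. These results do not bound $f^\star/d^\star$ once exactness fails. For rotations alone, cycles are treated by Eriksson et al. [6] and solved in closed form by Moreira et al. [7]. The difficulty addressed here comes from the translations.

**Related work in other fields.** Complex SDP rounding achieves the ratio $\pi/4$ for *maximizing* a positive semidefinite form over unimodular vectors [8]. This gives no multiplicative guarantee for minimization. Belk and Connelly [10] classify the graphs whose bar frameworks can always be flattened into low dimension. We must also control how much each joint bends.

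Our flattening theorem is related to the Hobby–Rice theorem [11] and to its circle-valued versions by Lazarev and Lieb [12], Rutherfoord [13], and Frick and Superdock [14]. From these works we borrow two ideas: moving a sign change along an interval, and cancelling a local error by a perturbation elsewhere. They annihilate integrable densities, and [13, 14] bound the total variation of the annihilator. We need atomic measures, a closed domain, and a Lipschitz bound relative to a given vector-valued solution.

Graphs whose blocks are cycles or cliques are characterized by Kamiński et al. [15] through an excluded contraction. Lemma 5 is a variant of their result and of a step in Lovász's proof of Brooks' theorem [16]. Lemma 4 is close to the work of Burzio and Demaria on simply disconnected tournaments [17]. We prove both lemmas and claim no novelty for them.

**Contribution.** We determine the graphs on which the dual value approximates the optimal cost for all measurements.

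Section 2 collects preliminaries. Section 3 defines the worst-case ratio and states the classification (Theorem 1).

Section 4 proves the upper bounds. Its main result is that a relaxed solution on a loop can be made planar with no increase in translation cost, while each rotation residual grows by at most a constant factor. To our knowledge, no bound on $f^\star/d^\star$ that is uniform in the measurements was known even for a loop of four poses.

Section 5 gives the counterexamples and discusses what remains open.

## 2 Notation and preliminaries

Section 2.1 fixes notation and Section 2.2 recalls graph terminology. Section 2.3 records two facts about unit vectors.

### 2.1 Notation

The imaginary unit is $\mathrm i$. The inner product $\langle\cdot,\cdot\rangle$ on $\mathbb C^q$ is linear in its first argument. A number or function is *unimodular* if its modulus is identically one. Circles carry the arc-length metric.

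### 2.2 Graph terminology

All graphs are finite, simple and connected. A *block* is a maximal 2-connected subgraph or a bridge. A *clique* is a complete graph, and an oriented clique is a *tournament*. A triangle in a tournament is either *cyclic* or *transitive*. A *cactus* is a graph whose blocks are edges or cycles. The *cycle space* of an oriented graph is the real span of the signed edge-indicator vectors of its cycles.

### 2.3 Unit vectors up to phase

For unit vectors $v,w$, let $\delta(v,w)=\arccos|\langle v,w\rangle|$. This is the spherical distance minimized over phases, so it satisfies the triangle inequality.

Given unit vectors $v_1,\dots,v_n$, we also put
$$\beta_{ij}=\min_{|\sigma|=1}\|v_j-\sigma v_i\|=\sqrt{2-2|\langle v_i,v_j\rangle|},$$
and we fix minimizers $\sigma_{ij}$ with $\sigma_{ji}=\bar\sigma_{ij}$.

**Lemma 1 (Change of phase).** *If $r_i,r_j$ are unimodular and $|r_j-\sigma_{ij}r_i|\le K\beta_{ij}$, then for every unimodular $\sigma$,*
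$$|r_j-\sigma r_i|\le\|v_j-\sigma v_i\|+(K+1)\beta_{ij}\le (K+2)\|v_j-\sigma v_i\|.$$

**Proof.** We have $|\sigma-\sigma_{ij}|=\|\sigma v_i-\sigma_{ij}v_i\|\le\|v_j-\sigma v_i\|+\beta_{ij}$. Apply the triangle inequality. ∎

The next fact is classical; see [9].

**Lemma 2 (Three unit vectors).** *The Gram matrix of three unit vectors is a convex combination of matrices $rr^*$, where $r\in\mathbb C^3$ has unimodular entries.*

**Proof.** The positive semidefinite $3\times3$ matrices with unit diagonal form a compact convex set. Let $X=YY^*$ belong to it, with $Y$ of full column rank $k\ge2$. Since $k^2>3$, some nonzero Hermitian $B$ has $\operatorname{diag}(YBY^*)=0$. Then $X\pm tYBY^*$ lies in the set for small $t$. Hence all extreme points have rank one. ∎

## 3 The duality ratio of a graph

Section 3.1 recalls the primal and dual problems, and Section 3.2 simplifies them. Section 3.3 states the classification.

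### 3.1 Primal and dual problems

An *instance* on a graph $G$ assigns a direction $(i,j)$ to each edge, together with a translation measurement $\Delta_{ij}\in\mathbb C$, a unimodular rotation measurement $R_{ij}$, and weights $\tau_{ij},\kappa_{ij}>0$. A *configuration* in $\mathbb C^q$ assigns to each node a position $p_i\in\mathbb C^q$ and a unit vector $v_i\in\mathbb C^q$. Its cost is
$$f(p,v)=\sum_{(i,j)}\tau_{ij}\|p_j-p_i-\Delta_{ij}v_i\|^2+\sum_{(i,j)}\kappa_{ij}\|v_j-R_{ij}v_i\|^2. \tag{1}$$
The two sums are the *translation cost* and the *rotation cost*. A configuration with $q=1$ is *planar*, and we then write $r_i$ for $v_i$. The PGO optimum $f^\star$ is the least cost of a planar configuration. Unit weights give the problem of [1], and general weights give the planar case of [2].

Fix $p_1=0$ and write the planar cost as a Hermitian form with matrix $W$. The dual value is
$$d^\star=\max\Big\{\sum_i\lambda_i:\ W-\operatorname{diag}(0,\lambda)\succeq0\Big\}.$$
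By SDP duality [1, Section 4.2], $d^\star$ is the minimum of $\operatorname{Tr}(WX)$ over all $X\succeq0$ whose rotation block has unit diagonal. Slater's condition holds at $X=I$, for any weights. Writing $X$ as a Gram matrix gives
$$d^\star=\min_{q\ge1}\ \min_{(p,v)\text{ in }\mathbb C^q}f(p,v). \tag{2}$$

### 3.2 Blocks and elimination of positions

**Proposition 1 (Additivity over blocks).** *Each of $f^\star$ and $d^\star$ is the sum of the corresponding values over the blocks of $G$.*

**Proof.** Restricting a configuration to the blocks gives one inequality. For the other, embed optimal configurations of the blocks in a common $\mathbb C^q$, with $q=1$ for $f^\star$. The maps $(p_i,v_i)\mapsto(Up_i+t,Uv_i)$, with $U$ unitary, preserve the cost and can move any pose to any other. We can therefore glue the blocks one at a time at the cut nodes. ∎

For $z$ in the cycle space, define the *closure error*
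$$\Phi_z(v)=\sum_{(i,j)}z_{ij}\Delta_{ij}v_i .$$
Only the tails of the edges appear in it. The edge vectors $(p_j-p_i)$ fill the orthogonal complement of the cycle space. With unit weights, the least translation cost for given $v$ is therefore
$$\sum_{z\in\mathcal Z}\|\Phi_z(v)\|^2, \tag{3}$$
where $\mathcal Z$ is an orthonormal basis of the cycle space.

On a single cycle $z$, the signed translation residuals are arbitrary vectors with sum $-\Phi_z(v)$. For any weights, the least translation cost is then
$$\frac{\|\Phi_z(v)\|^2}{\sum\tau_{ij}^{-1}}=\Big\|\sum_i a_iv_i\Big\|^2, \tag{4}$$
where the $a_i\in\mathbb C$ depend only on the instance.

### 3.3 The classification

**Definition 1 (Duality ratio).** $\Gamma(G)$ is the least $\Gamma\ge1$ such that $f^\star\le\Gamma d^\star$ for all instances on $G$ with unit weights. It is $\infty$ if there is no such number. The ratio $\Gamma_w(G)$ is defined in the same way with arbitrary weights.

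**Theorem 1 (Worst-case duality gap).** *There is an absolute constant $C$ for which the following holds.*

| Blocks of $G$ | Unit weights | Arbitrary weights |
|---|---|---|
| All are edges or triangles | $\Gamma=1$ | $\Gamma_w=1$ |
| All are edges or cycles, and some cycle has at least 4 nodes | $1<\Gamma\le C$ | $1<\Gamma_w\le C$ |
| All are cycles or cliques, and some clique has at least 4 nodes | $1<\Gamma<\infty$ | $\Gamma_w=\infty$ |
| Some block is neither a cycle nor a clique | $\Gamma=\infty$ | $\Gamma_w=\infty$ |

**Proof.** Any block can be given zero cost by setting $\Delta=0$ and $R=1$. By Proposition 1, it thus suffices to treat a single block. An edge has zero cost. On a triangle, (4) makes the cost a linear function of the Gram matrix of $v_1,v_2,v_3$, so $f^\star=d^\star$ by Lemma 2. The remaining upper bounds are Corollary 1 and Proposition 3 below. The infinite values come from Proposition 4 and Corollary 2, and the strict lower bounds from Proposition 5. ∎

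## 4 Bounded gap in loops and cliques

Section 4.1 states the flattening theorem and proves its central lemma. Section 4.2 applies it to loops. Section 4.3 treats cliques by a different argument.

### 4.1 Flattening a closed curve

A *point functional* on an interval or circle is a finite sum $\Phi(g)=\sum_l a_lg(x_l)$ with $a_l\in\mathbb C$. We apply it to both scalar and vector-valued functions.

**Theorem 2 (Flattening).** *There is an absolute constant $C_0$ with the following property. Let $\mathbb T$ be a circle of any length, $\Phi$ a point functional on $\mathbb T$, and $v:\mathbb T\to\mathbb C^q$ a 1-Lipschitz curve of unit vectors. Then some $C_0$-Lipschitz unimodular function $r:\mathbb T\to\mathbb C$ satisfies*
$$|\Phi(r)|\le\|\Phi(v)\|.$$

The inequality has no error term, which is why the size of the map will not matter.

Call a function $u$ *$\Lambda$-tame* if $0<|u|\le1$ and both $u/|u|$ and $\arccos|u|$ are $\Lambda$-Lipschitz. On an interval, such a function is the mean of two unimodular ones:
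$$u=e^{\mathrm i\varphi}\cos\psi=\tfrac12\big(e^{\mathrm i(\varphi+\psi)}+e^{\mathrm i(\varphi-\psi)}\big), \tag{5}$$
where $\varphi$ and $\psi=\arccos|u|$ are $\Lambda$-Lipschitz. The two terms meet wherever $|u|=1$. Moving the meeting point across the interval exchanges them.

**Lemma 3 (Sweeping).** *Let $\Phi$ be a point functional on $I=[0,L]$. For $s\in I$, let $u_s$ be a $\Lambda$-tame function on $I$. Suppose that $u_s(x)$ is jointly continuous and that $|u_s(s)|=1$. Then some $2\Lambda$-Lipschitz unimodular $r$ satisfies*
$$|\Phi(r)|\le\max_s|\Phi(u_s)|.$$
*If in addition $u_s(0)=u_s(L)$ is unimodular for every $s$, we may require $r(0)=r(L)$.*

**Proof.** Write $u_s=e^{\mathrm i\varphi_s}\cos\psi_s$ as in (5), with $\varphi_s(x)$ jointly continuous on the square $I^2$. Put $\hat\psi_s(x)=\operatorname{sign}(x-s)\,\psi_s(x)$. Since $\psi_s(s)=0$, this function is jointly continuous and $\Lambda$-Lipschitz in $x$.

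Follow the pair $(\varphi_s,\hat\psi_s)$ as $s$ goes from $0$ to $L$. Then follow $(\varphi_s,-\psi_s)$ as $s$ returns to $0$. This is a continuous path of pairs $(\varphi,\psi)$ from $(\varphi_0,\psi_0)$ to $(\varphi_0,-\psi_0)$. The functions $\theta^\pm=\varphi\pm\psi$ are exchanged between its two ends. At every point of the path, $e^{\mathrm i\theta^+}+e^{\mathrm i\theta^-}=2u_s$ for some $s$.

Let $\mathcal K$ be the convex set of real $2\Lambda$-Lipschitz functions on $I$, with the uniform norm. Under the additional hypothesis, $\varphi_s(L)-\varphi_s(0)$ is a fixed multiple of $2\pi$ and $\psi_s$ vanishes at both endpoints. In that case we restrict $\mathcal K$ to the functions with this increment. In either case $\theta^\pm\in\mathcal K$.

If $\Phi(e^{\mathrm i\theta})=0$ for some $\theta\in\mathcal K$, we are done. Otherwise, since $\mathcal K$ is convex, $\Phi(e^{\mathrm i\theta})$ has a continuous real argument $\Theta(\theta)$ on $\mathcal K$. The difference $\Theta(\theta^+)-\Theta(\theta^-)$ takes opposite values at the ends of the path, so it vanishes somewhere. At that point
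$$|\Phi(e^{\mathrm i\theta^+})|+|\Phi(e^{\mathrm i\theta^-})|=2|\Phi(u_s)|,$$
and one of $e^{\mathrm i\theta^\pm}$ is the required function. ∎

The natural choice is $u_s(x)=\langle v(x),v(s)\rangle$, because then $|\Phi(u_s)|\le\|\Phi(v)\|$. Two obstacles remain. This function may vanish, and there may be no point where every $u_s$ is unimodular, at which to cut the circle. Appendix 7.1 removes both obstacles and completes the proof of Theorem 2.

### 4.2 Loops and cacti

**Proposition 2 (Rounding a loop).** *There is an absolute constant $C_1$ with the following property. For every instance on a cycle and every configuration $(p,v)$, there is a planar configuration whose translation cost is no larger and which satisfies, on every edge,*
$$|r_j-R_{ij}r_i|\le\|v_j-R_{ij}v_i\|+C_1\beta_{ij}.$$

**Proof.** Number the nodes cyclically. Put $\beta_i=\beta_{i,i+1}$, $\sigma_i=\sigma_{i,i+1}$ and $B=\sum_i\beta_i$. If $B=0$, then $v_i=r_iv_1$ with $r_i$ unimodular, and this $r$ works. Assume $B>0$.

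Write $\prod_i\sigma_i=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$. Going around the loop gives $\|v_1-e^{\mathrm i\vartheta}v_1\|\le B$, so $|\vartheta|\le2B$. Set $\vartheta_i=\vartheta\beta_i/B$. We can then choose unimodular $g_i$ with $g_{i+1}=\sigma_ie^{-\mathrm i\vartheta_i}g_i$ all around the loop. The vectors $w_i=\bar g_iv_i$ satisfy
$$\|w_{i+1}-e^{\mathrm i\vartheta_i}w_i\|=\beta_i,\qquad\text{hence}\qquad\|w_{i+1}-w_i\|\le3\beta_i .$$
Consecutive vectors are thus at spherical distance at most $5\beta_i$.

Place points $x_i$ on a circle of length $5B$, with consecutive gaps $5\beta_i$. Great-circle arcs give a closed 1-Lipschitz curve $w$ with $w(x_i)=w_i$. Apply Theorem 2 to $w$ and the functional $h\mapsto\sum_i a_ig_ih(x_i)$, with $a_i$ as in (4). Let $\varrho$ be the resulting function, and put $r_i=g_i\varrho(x_i)$. Then
$$\Big|\sum_ia_ir_i\Big|\le\Big\|\sum_ia_iv_i\Big\|,\qquad |r_{i+1}-\sigma_ir_i|=|\varrho(x_{i+1})-e^{\mathrm i\vartheta_i}\varrho(x_i)|\le(5C_0+2)\beta_i .$$
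Equation (4) and Lemma 1 give the claim with $C_1=5C_0+3$. ∎

**Corollary 1 (Cacti).** *Consider any instance on a cactus, and let $X_{ij}=\langle v_i,v_j\rangle$ be the rotation block of an optimal SDP solution. Then*
$$\sqrt{f^\star}\ \le\ \sqrt{d^\star}+C_1\Big(2\sum_{(i,j)}\kappa_{ij}\big(1-|X_{ij}|\big)\Big)^{1/2}\ \le\ (1+C_1)\sqrt{d^\star}.$$

**Proof.** Round each cycle by Proposition 2, give each bridge zero cost, and glue as in Proposition 1. Minkowski's inequality gives the first bound. The second follows from $\beta_{ij}\le\|v_j-R_{ij}v_i\|$. ∎

The first inequality is a stable form of the rank-one test of [1]. On a cactus, the gap is controlled by how far the edge entries of $X$ are from being unimodular, whatever the size of the map.

### 4.3 Cliques

A clique has many loops, but the closure error of a transitive triangle involves only two orientations. The next lemma shows that just one further loop is needed. Its proof is in Appendix 7.2.

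**Lemma 4 (Cycle space of a tournament).** *In a tournament with at least three nodes, the cycle space is spanned by the transitive triangles together with one triangle $T_0$.*

**Proposition 3 (Bounded gap in cliques).** *$\Gamma(K_n)<\infty$ for every $n$.*

**Proof.** Let $n\ge3$. There are finitely many tournaments on $n$ nodes, so we may fix one. Replace $\mathcal Z$ in (3) by the spanning set of Lemma 4. This changes the sum by at most a constant factor in either direction, independently of the measurements and of $q$.

Up to such factors, the cost is $\|\Phi_{T_0}(v)\|^2$ plus terms that each involve two nodes. Each such term can be written as
$$\|av_i+bv_j\|^2=(|a|-|b|)^2+|ab|\,\|v_j-\sigma v_i\|^2,$$
where the unimodular number $\sigma$ depends only on $a$ and $b$. By Lemma 1, it suffices to find unimodular $r_i$ with
$$|\Phi_{T_0}(r)|\le2\|\Phi_{T_0}(v)\|,\qquad |r_j-\sigma_{ij}r_i|\le K\beta_{ij}\quad\text{for all }i,j, \tag{6}$$
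where $K$ depends only on $n$.

On the nodes of $T_0$, draw $r$ at random according to Lemma 2. The four quantities $|\Phi_{T_0}(r)|^2$ and $|r_j-\sigma_{ij}r_i|^2$ have means $\|\Phi_{T_0}(v)\|^2$ and $\beta_{ij}^2$. Those with mean zero vanish almost surely. Dividing the others by their means and summing shows that, for some outcome, each is at most four times its mean. So (6) holds on $T_0$ with $K=2$.

Add the remaining nodes one at a time. For a new node $k$, choose an earlier node $i$ that minimizes $\beta_{ik}$, and set $r_k=\sigma_{ik}r_i$. For any other earlier node $j$, Lemma 1 gives
$$|r_k-\sigma_{jk}r_j|\le(K+2)\|\sigma_{ik}v_i-\sigma_{jk}v_j\|\le(K+2)(\beta_{ik}+\beta_{jk})\le(2K+4)\beta_{jk}.$$
Each step thus preserves (6), with $K$ replaced by $2K+4$. ∎

## 5 Counterexamples and discussion

This section proves the lower bounds in Theorem 1 and then describes the limits of our results.

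**Unbounded gap.** The construction uses the following structure, whose existence is proved in Appendix 7.3.

**Lemma 5 (An induced path with a common attachment).** *A 2-connected graph that is neither a cycle nor a clique contains an induced path $a,c,b$ and a connected set of nodes $U$, disjoint from the path, that contains a neighbor of each of $a$, $b$ and $c$.*

**Proposition 4 (Small dual value, large optimal cost).** *Let $G$ be 2-connected and neither a cycle nor a clique. For every $\varepsilon>0$, some instance on $G$ with unit weights and all $R_{ij}=1$ has $d^\star\le\varepsilon$ and $f^\star\ge1/\varepsilon$.*

**Proof.** Take $a,b,c,U$ from Lemma 5, and let $o,o'$ stand for any nodes other than $a,b,c$. Fix $0<\alpha<\pi/2$ and a scale $s>0$, and put $\gamma=\cos\alpha$. Orient and label the edges of $G$ as follows.

| Edge | $o\to o'$ | $a\to o$ | $b\to o$ | $o\to c$ | $c\to a$ | $c\to b$ |
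|---|---|---|---|---|---|---|
| $\Delta$ | $0$ | $s$ | $\mathrm is$ | $s$ | $-2\gamma s$ | $-(1+\mathrm i)\gamma s$ |

This covers every edge, since $a$ and $b$ are not adjacent. In $\mathbb C^2$, take
$$v_c=(1,0),\quad v_o=(\gamma,\sin\alpha),\quad v_a=(\gamma,-\sin\alpha),\quad v_b=(\gamma,\mathrm i\sin\alpha),$$
$$p_o=0,\quad p_c=sv_o,\quad p_a=-sv_a,\quad p_b=-\mathrm isv_b .$$
All translation residuals vanish, because
$$v_o+v_a=2\gamma v_c,\qquad v_o+\mathrm iv_b=(1+\mathrm i)\gamma v_c. \tag{7}$$
Each rotation residual is at most $2\alpha$. If $G$ has $m$ edges, then $d^\star\le4m\alpha^2$ for every $s$.

Let $c_\alpha$ be the least planar translation cost at scale $s=1$. It is attained, by (3), and rescaling the positions gives $f^\star\ge s^2c_\alpha$.

Suppose that $c_\alpha=0$. In a minimizer, all nodes of $U$ then share one position. After a rigid motion, this position is $0$ and $r_c=1$. The edges joining $U$ to $a,b,c$ give $|p_a|=|p_b|=|p_c|=1$. Using the two edges that leave $c$, we obtain
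$$|p_c|=|p_c-2\gamma|=|p_c-(1+\mathrm i)\gamma|=1 .$$
The only point equidistant from $0$, $2\gamma$ and $(1+\mathrm i)\gamma$ is $\gamma$, and $\gamma<1$. This contradiction shows that $c_\alpha>0$. Choose $\alpha$ small, and then $s$ large. ∎

The smallest example is an odometric path $a\to o\to c\to b$ with two loop closures, $c\to a$ and $b\to o$. The argument also shows that (7) has no unimodular scalar solution. Theorem 2 therefore fails for two functionals, whatever the constant.

**Corollary 2 (Weighted graphs).** *If $G$ is not a cactus, then for every $\varepsilon>0$ some weighted instance has $d^\star\le2\varepsilon$ and $f^\star\ge1/\varepsilon$.*

**Proof.** By Propositions 1 and 4, only the case $G=K_n$ with $n\ge4$ remains. Delete one edge and apply Proposition 4. Restore the edge with weights so small that the cost of the configuration in $\mathbb C^2$ grows by at most $\varepsilon$. Restoring it cannot decrease $f^\star$. ∎

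**Nonzero gap.** The loop counterexamples in [1] are numerical. Appendix 7.4 gives exact ones of every length, and also treats cliques.

**Proposition 5 (Nonzero gap in loops and cliques).** *If $G$ is a cycle or a clique with at least four nodes, then $\Gamma(G)>1$. For the 4-cycle, $\Gamma\ge(6-\sqrt2)/(10-4\sqrt2)>1.05$.*

**Limits of the results.** Our proof gives a very large constant $C$, which we have not tried to optimize, while our best lower bound is about $1.056$. The value of Corollary 1 thus lies in its uniformity, and it is not yet a practical numerical certificate. The rounding is an existence statement, and we claim no running time for it. We do not know whether $\Gamma(K_n)$ is bounded independently of $n$.

The upper bounds hold for every choice of edge directions, whereas the counterexamples choose the directions. A classification for a fixed orientation remains open. Finally, Proposition 4 is consistent with the low-noise theorems of [2–5]. Its measurements are highly inconsistent in the plane, and the dual value fails to detect this.

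## 6 Conclusion

We have classified the graphs on which the Lagrangian dual of planar PGO is always within a bounded factor of the optimal cost. On cacti the factor is an absolute constant, so scaling up a loop cannot make the ratio diverge. With unit weights, cliques are the only other blocks with a bounded ratio. In every remaining case the dual value can be arbitrarily close to zero while the optimal cost is arbitrarily large.

## 7 Appendix

### 7.1 Proof of Theorem 2: Flattening

We repeatedly use one observation. Let $w$ be a $\Lambda$-Lipschitz curve of unit vectors, $\xi$ a unit vector, and $u=\langle w,\xi\rangle$. Then $u$ and $\arccos|u|=\delta(w,\xi)$ are $\Lambda$-Lipschitz. If also $|u|\ge b>0$, then $u/|u|$ is $(\Lambda/b)$-Lipschitz.

**Lemma 6 (Arcs of small diameter).** *Let $v$ be a 1-Lipschitz curve of unit vectors on a compact interval, with $\delta(v(x),v(y))\le1/10$ for all $x,y$. For every point functional $\Phi$, some 5-Lipschitz unimodular $r$ has $|\Phi(r)|=\|\Phi(v)\|$.*

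**Proof.** The functions $\langle v,v(s)\rangle$ are 2-tame. Lemma 3 gives a 4-Lipschitz unimodular $r_0$ with $|\Phi(r_0)|\le\|\Phi(v)\|$.

Next choose a unit vector $\xi$ such that $u=\langle v,\xi\rangle$ has $\Phi(u)=\|\Phi(v)\|$. If $|u|\ge1/4$ everywhere, (5) writes $u$ as the mean of two 5-Lipschitz unimodular functions. Otherwise $|u|\le0.35$ everywhere. In that case $u$ is the mean of the four 3-Lipschitz functions
$$e^{\pm\mathrm i\arccos(2\operatorname{Re}u)},\qquad \mathrm i\,e^{\pm\mathrm i\arccos(2\operatorname{Im}u)}.$$
Either way, some 5-Lipschitz unimodular $r_1$ has $|\Phi(r_1)|\ge\|\Phi(v)\|$. Interpolate linearly between continuous arguments of $r_0$ and $r_1$, and apply the intermediate value theorem. ∎

We now prove the theorem. The plan is to make all the necessary changes in short windows where $\Phi$ has little weight, and to cancel their effect in heavier windows.

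Let $\mathbb T=\mathbb R/L\mathbb Z$ and $D=\max_x\delta(v(x),v(0))$. If $D=0$, take $r=\langle v,v(0)\rangle$. Otherwise put
$$\eta=\min(D/2,\,1/60),\qquad \ell=\eta/M,$$
where $M\ge20$ is an even integer fixed in Step 4. **All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $M$.**

**Step 1: windows.** Set $t_0=0$. Let $t_k$ be the first point of $(t_{k-1},L]$ with $\delta(v(t_k),v(t_{k-1}))=\eta$, as long as there is one. This gives arcs $J_k=[t_{k-1},t_k]$ for $k=1,\dots,N$, each of length at least $\eta$, and a leftover arc $[t_N,L]$. On each of these arcs, $v$ stays within $\delta$-distance $\eta$ of its initial value, strictly so on the leftover arc. Since $D\ge2\eta$, we have $N\ge2$.

For $j=1,\dots,M$, choose a point $x\in J_k$ with $\delta(v(x),v(t_{k-1}))=(j-\frac12)\ell$. We call the open interval of length $\ell$ centered there a *window*. On this window, $\delta(v(\cdot),v(t_{k-1}))$ lies strictly between $(j-1)\ell$ and $j\ell$. Hence the $M$ windows are disjoint and contained in $J_k$.

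For a window $B$, let $\mu(B)$ be the maximum of $|\Phi(g)|$ over all 1-Lipschitz $g:\mathbb T\to\mathbb C$ that vanish outside $B$. The maximum exists by compactness. Fix such a function $g_B$ with $\Phi(g_B)=\mu(B)$, and note that $|g_B|\le\ell/2$.

Let $B_k$ be a window of $J_k$ with the least $\mu$, and put $\mu_0=\sum_k\mu(B_k)$. Then
$$|\Phi(g)|\le\Lambda\mu_0\quad\text{whenever $g$ is $\Lambda$-Lipschitz and vanishes outside }\textstyle\bigcup_kB_k. \tag{8}$$

**Step 2: keeping inner products away from zero.** We construct an $O(M)$-Lipschitz closed curve $w$ of unit vectors such that
$$\|\Phi(w)\|\le\|\Phi(v)\|+O(M\eta)\,\mu_0, \tag{9}$$
and, for all $x,y$,
$$|\langle w(x),w(y)\rangle|\ge\tfrac12,\qquad \delta(w(x),w(y))=O(\eta), \tag{10}$$
$$1-|\langle w(x),w(y)\rangle|\ge\tfrac14\big(1-|\langle v(x),v(y)\rangle|\big). \tag{11}$$

If $\eta<1/60$, then $v$ has $\delta$-diameter at most $2D=4\eta$, and we take $w=v$.

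Suppose that $\eta=1/60$. With indices modulo $N$, let $I_k$ be the arc from the left end of $B_k$ to the right end of $B_{k+1}$, regarded as a closed interval. It is covered by at most three consecutive arcs from Step 1. So $v$ has $\delta$-diameter at most $6\eta=1/10$ on $I_k$.

Let $\chi_k$ rise linearly from 0 to 1 on $B_k$, equal 1 up to $B_{k+1}$, fall linearly to 0 on $B_{k+1}$, and vanish elsewhere. Then $\sum_k\chi_k=1$. Lemma 6, applied to $g\mapsto\Phi(\chi_kg)$, gives a 5-Lipschitz unimodular $r_k$ on $I_k$ with
$$|\Phi(\chi_kr_k)|=\|\Phi(\chi_kv)\|.$$

For any vectors $y_k$, there are complex numbers $z_k$ with $|z_k|=\|y_k\|$ and $|\sum z_k|=\|\sum y_k\|$. This follows by induction, since every triangle can be drawn in the plane. After multiplying each $r_k$ by a constant phase, the function $b=\sum_k\chi_kr_k$ therefore satisfies $|\Phi(b)|=\|\Phi(v)\|$.

The function $b$ is $O(M)$-Lipschitz, and it is unimodular outside the windows $B_k$. On each $B_k$, replace it by a shortest constant-speed arc of the unit circle with the same endpoint values. The result is a unimodular $O(M)$-Lipschitz function $\varrho$ on $\mathbb T$. Applying (8) to $\varrho-b$ gives $|\Phi(\varrho)|\le\|\Phi(v)\|+O(M)\mu_0$.

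Now set $w=\big(\frac{\sqrt3}{2}\varrho,\frac12v\big)$, a curve in $\mathbb C^{q+1}$. Then $\|\Phi(w)\|\le\max(|\Phi(\varrho)|,\|\Phi(v)\|)$, and
$$\langle w(x),w(y)\rangle=\tfrac34\varrho(x)\overline{\varrho(y)}+\tfrac14\langle v(x),v(y)\rangle .$$
Since $\eta=1/60$, properties (9)–(11) follow.

**Step 3: creating a point at which to cut.** For $s\in\mathbb T$, write
$$k_s(x)=\langle w(x),w(s)\rangle=\omega_s(x)\cos\psi_s(x),\qquad \psi_s=\arccos|k_s|.$$
By (10), the unimodular function $\omega_s$ and the function $\psi_s$ are $O(M)$-Lipschitz, and $\psi_s=O(\eta)$.

Let $x_0$ be the center of $B_1$, and put
$$\chi(x)=\min\big(1,\,2\operatorname{dist}(x,x_0)/\ell\big),\qquad \hat k_s=\omega_s\cos(\chi\psi_s).$$
Since $\eta/\ell=M$, the product $\chi\psi_s$ is $O(M)$-Lipschitz. So $\hat k_s$ is $O(M)$-tame, and it has modulus one at both $s$ and $x_0$.

The difference $\hat k_s-k_s=\omega_s\big(\cos(\chi\psi_s)-\cos\psi_s\big)$ vanishes outside $B_1$. Almost everywhere, its derivative is $O(M)\,O(\eta^2)+O(\eta)\,O(M)=O(M\eta)$. By (8) and (9), there is an absolute constant $A$ such that
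$$|\Phi(\hat k_s)|\le\|\Phi(v)\|+AM\eta\,\mu_0\qquad\text{for all }s. \tag{12}$$

**Step 4: cancelling the error.** Fix an even integer $M\ge\max(20,4000A)$. For a window $B\ne B_1$ with center $x_B$, put
$$c_B(s)=\min\Big(1,\ \max\big(0,\ 8\,\delta(v(x_B),v(s))/\eta-1\big)\Big),$$
and define
$$h_s=\sum_{B\ne B_1}c_B(s)\,g_B .$$
The function $h_s$ is 1-Lipschitz, depends continuously on $s$, and satisfies $|h_s|\le\ell/2$.

If the $j$-th window $B$ of $J_k$ has $\delta(v(x_B),v(s))<\eta/4$, then $(j-\frac12)\ell$ differs from $\delta(v(s),v(t_{k-1}))$ by less than $\eta/4$. This happens for at most $M/2$ values of $j$. So at least $M/2-1\ge M/4$ windows of $J_k$ have $c_B(s)=1$, and each has $\mu(B)\ge\mu(B_k)$. Therefore
$$\Phi(h_s)\ge M\mu_0/4. \tag{13}$$

Let $P$ be the nearest-point projection of $\mathbb C$ onto the disc $\{|z|\le\|\Phi(v)\|\}$. Define
$$z_s=\frac{\Phi(\hat k_s)-P(\Phi(\hat k_s))}{\Phi(h_s)},\qquad u_s=\hat k_s-z_sh_s,$$
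with $z_s=0$ if $\mu_0=0$. Then $u_s(x)$ is jointly continuous. By (12) and (13),
$$|z_s|\le4A\eta,\qquad|\Phi(u_s)|\le\|\Phi(v)\|.$$

It remains to check that $u_s$ is tame. It differs from $\hat k_s$ only on windows with $c_B(s)>0$. On such a window $\hat k_s=k_s$, and
$$\delta(v(x),v(s))\ge\eta/8-\ell/2\ge\eta/10 .$$
In particular the window does not contain $s$. It does not contain $x_0$ either, so $|u_s(s)|=|u_s(x_0)|=1$.

On the same window, (11) gives
$$1-|k_s|\ge\tfrac14\big(1-\cos(\eta/10)\big)\ge\frac{\eta^2}{1000},\qquad\text{while}\qquad|z_sh_s|\le\frac{2A\eta^2}{M}\le\frac{\eta^2}{2000}.$$
Thus $1/4\le|u_s|\le1-\eta^2/2000$ there, and $u_s/|u_s|$ has derivative $O(M)$. The modulus $|u_s|=|\cos\psi_s-z_s\bar\omega_sh_s|$ has derivative
$$O(M\eta)+O(\eta)\,O(M\ell+1)=O(M\eta).$$
Since $\sqrt{1-|u_s|^2}\ge\eta/45$, the derivative of $\arccos|u_s|$ is $O(M)$. Hence $u_s$ is $O(M)$-tame on all of $\mathbb T$.

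Cut the circle at $x_0$ and apply Lemma 3, including its last assertion. We obtain an $O(M)$-Lipschitz unimodular $r$ on $\mathbb T$ with $|\Phi(r)|\le\|\Phi(v)\|$. As $M$ is an absolute constant, the theorem follows. ∎

### 7.2 Proof of Lemma 4: Cycle Space of a Tournament

The cycle space of a clique is spanned by its triangles. We work modulo the span of the transitive triangles, and call a triangle *essential* if its class is nonzero. It suffices to show that all essential triangles have the same class up to sign.

The four triangles on any four nodes satisfy a linear relation with coefficients $\pm1$. At least two of them are transitive: the out-degrees $d_i$ within the four nodes sum to 6, so the number of transitive triangles is $\sum_i\binom{d_i}{2}\ge2$. Consequently:

($*$) If four nodes contain an essential triangle, they contain exactly one other, and the two have the same class up to sign.

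Let $T_0$ and $T'$ be essential. Among the triangles with class $\pm[T_0]$, choose $T$ sharing the most nodes with $T'$. Suppose that $T\ne T'$. For each $y\in T'\setminus T$, ($*$) lets us replace one node of $T$ by $y$ while keeping the class up to sign. By maximality, the replaced node lies in $T\cap T'$.

This is impossible if $T\cap T'$ is empty. It is also impossible if $|T\cap T'|=2$, since the other essential triangle in $T\cup\{y\}$ is then $T'$ itself.

So $T=\{x,b,c\}$ and $T'=\{x,y,z\}$, and the triangles $xbc$, $ybc$, $zbc$ are all essential, hence cyclic. If $b\to c$, say, then $c\to x$, $c\to y$ and $c\to z$. All three triangles of $T'\cup\{c\}$ through $c$ are therefore transitive, which contradicts ($*$). ∎

### 7.3 Proof of Lemma 5: An Induced Path with a Common Attachment

Suppose first that $G$ has no induced cycle of length at least four. Since $G$ is connected and not complete, it has an induced path $a,c,b$. Let $U$ be the interior of a shortest path from $a$ to $b$ in $G-c$. Some node of $U$ is adjacent to $c$, since otherwise this path and $c$ would form an induced cycle of length at least four.

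Now let $Q$ be an induced cycle of length at least four. Since $G\ne Q$, the graph $G-Q$ has a component $H$. By 2-connectivity, $H$ has at least two neighbors on $Q$.

If two of these neighbors $c,c'$ are nonadjacent, let $a,b$ be the neighbors of $c$ on $Q$. Take $U=H\cup(Q\setminus\{a,b,c\})$, which is connected through $c'$.

Otherwise $H$ has exactly two neighbors $c,c'$ on $Q$, and they are adjacent. Let $a\in H$ be a neighbor of $c$, and let $b$ be the neighbor of $c$ on $Q$ other than $c'$. Then $a$ and $b$ are nonadjacent. Take $U$ to be $Q\setminus\{b,c\}$ together with the interior of a path from $a$ to $c'$ through $H$. ∎

### 7.4 Proof of Proposition 5: Nonzero Gap in Loops and Cliques

**Loops.** For $k\ge2$ and $0\le\theta\le\pi$, put $h_k(\cos\theta)=2k\big(1-\cos(\theta/k)\big)$. This is the sum of the squared chord lengths of $k$ equal steps along a great-circle arc of length $\theta$.

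On the unit circle, no chain of $k$ steps between the same endpoints does better. Indeed, if a minimizing chain has antipodal nodes two steps apart, its cost is at least $4\ge h_k$. Otherwise each interior node bisects its neighbors, so all steps are equal and have angle at least $\theta/k$.

The function $h_k$ is strictly convex. Its derivative at $\cos\theta$ is $-2\sin(\theta/k)/\sin\theta$, which is strictly decreasing in $\theta$ because $\theta\cot\theta$ is.

Take the directed cycle $1\to2\to\dots\to n\to1$. Let $R_{34}=-\mathrm i$, and let all other rotation measurements be 1. Let $\Delta_{12}=t\sqrt n$ and $\Delta_{34}=t\omega\sqrt n$, with $t>0$ and $|\omega|=1$, and let all other translations be 0. Put $z=\langle v_3,v_1\rangle=x+\mathrm iy$. By (4), spacing the remaining orientations equally gives the cost
$$F(z)=h_2(x)+h_{n-2}(y)+2t^2\big(1+\operatorname{Re}(\omega z)\big).$$
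Thus $d^\star\le F(0)$ and $f^\star=\min_{|z|=1}F(z)$. Choose $t$ and $\omega$ so that the gradient of $F$ vanishes at 0. Strict convexity gives $d^\star<f^\star$.

For $n=4$, the choice is $t=1$ and $\omega=e^{-\mathrm i\pi/4}$. Then $F(0)=10-4\sqrt2$, and for $|z|=1$,
$$F(z)-F(0)=\sqrt2\Big[\big(\sqrt{1+x}-1\big)^2+\big(\sqrt{1+y}-1\big)^2\Big]\ge\frac{\sqrt2\,(x^2+y^2)}{(1+\sqrt2)^2}=3\sqrt2-4 .$$
Equality holds at $z=1$, so $f^\star=6-\sqrt2$.

**The clique $K_4$.** Let
$$H=\mathrm i\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},\qquad H^*=H,\qquad H^2=3I.$$
For $i<j$, set $R_{ij}=H_{ji}$ and $\Delta_{ij}=0$. The planar rotation cost is $12-r^*Hr$. The Gram matrix $I+H/\sqrt3$ shows that $d^\star\le12-4\sqrt3$. A planar configuration reaches this value only if $Hr=\sqrt3\,r$.

Suppose it does, and write $(r_2,r_3,r_4)=t(1,1,1)+y$ with $y\perp(1,1,1)$. The first row gives $|t|=1/\sqrt3$. By the other rows, $y$ lies in the $\sqrt3$-eigenspace of the lower circulant block. So $y=u(1,\zeta,\zeta^2)$, with $u\in\mathbb C$ and $\zeta$ a primitive cube root of unity. The conditions $|t+u\zeta^k|=1$ for $k=0,1,2$ force $\bar tu=0$. Then $u=0$ and $|t|=1$, a contradiction. Hence the values $f_4^\star,d_4^\star$ of this instance satisfy $f_4^\star>d_4^\star$.

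**Larger cliques.** Replace node 4 by the set $O=\{4,\dots,n\}$, with $\Delta=0$ and $R=1$ on the edges inside $O$. Choose unimodular numbers $\zeta_o$, $o\in O$, with sum 1. For $o\in O$ and $j\le3$, direct the edge from $o$ to $j$, and set $\Delta_{oj}=s$ and $R_{oj}=\zeta_o\overline{H_{4j}}$.

The translation cost (3) is $s^2$ times a fixed form, which vanishes exactly when all $v_o$ are equal. When they are equal, the rotation cost is that of the $K_4$ instance plus $6(n-4)$. Hence $d^\star\le d_4^\star+6(n-4)$ for every $s$. By compactness of the set of planar orientations, $f^\star\to f_4^\star+6(n-4)$ as $s\to\infty$. The gap is therefore positive for large $s$. ∎
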